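\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\KL}{\mathsf{KL}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{policy}{Policy}

\title{Functional Sequential Treatment Allocation\\ with Interdependent Targets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A policy maker assigns $n$ sequentially arriving i.i.d.\ subjects to finitely many treatments. If each treatment is valued by a Lipschitz functional of its own outcome distribution, minimax regret is known to be $O(\sqrt n)$. Many criteria, however, value a treatment relative to other treatments. We classify the rates that result.

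For piecewise affine targets on a polytope of distributions with bounded likelihood ratios, minimax regret is $O(\log n)$, or of order $\sqrt n$, or, up to a logarithmic factor, of order $n^{2^k/(2^{k+1}-1)}$ for an explicit integer $k\geq0$. Each of the rates $n,n^{2/3},n^{4/7},n^{8/15},\dots$ occurs, and $k+1$ is the number of batches needed to attain the exponent.

For arbitrary Lipschitz targets on a convex, possibly nonparametric model satisfying a regularity condition, and for almost every vector of treatment costs, only four orders remain: $0$, $\sqrt n$, $n^{2/3}$ and $n$. Regret is then $O(\sqrt n)$ if and only if a form of independence of irrelevant alternatives holds.
\end{abstract}

\section{Introduction}

How much can a policy maker gain by adapting an experiment while it runs? Kock, Preinerstorfer and Veliyev (2022), henceforth KPV, answered this question when treatment $i$ is valued by $\T(F^i)$, a Lipschitz functional of its outcome distribution $F^i$. Apart from trivial cases, minimax regret over $n$ subjects has order $\sqrt n$, whereas a trial followed by a roll-out incurs $n^{2/3}$. Other work on functional targets includes Tran-Thanh and Yu (2014) and Chang and Tan (2022).

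In that literature the value of a treatment depends on its own distribution alone. Distributional criteria often lack this property. Poverty lines and welfare weights are anchored to incomes under the status quo. Drugs are ranked by the probability of doing better than a control. Savage's criterion compares a treatment with the best of its competitors. In such cases the choice between two good treatments can depend on a third, which is bad and therefore costly to learn about. The goal of this paper is a minimax theory for such \emph{interdependent} targets, under the cumulative regret of KPV.

For targets that are \emph{linear} in the unknown distribution, this is the subject of partial monitoring. Its classification theorem says that a finite game has minimax regret $0$, $\sqrt n$, $n^{2/3}$ or $n$. The stochastic case is due, up to logarithms, to Bart\'ok, P\'al and Szepesv\'ari (2011); see also Bart\'ok et al.\ (2014), Lattimore and Szepesv\'ari (2019) and Kirschner, Lattimore and Krause (2020). The rate $n^{2/3}$ appears for specific interdependent criteria in Saha, Koren and Mansour (2021) and Cesa-Bianchi, Colomboni and Kasy (2025). Lattimore (2022) showed that every exponent in $[1/2,1]$ occurs in games with infinitely many outcomes. He also found a finite game with exponent $4/7$ under Rustichini's notion of regret. That example is the closest precedent for the rates below, although its adversarial setting is not covered here.

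The \emph{first contribution} is a classification of all piecewise affine targets on polytopes of distributions with bounded likelihood ratios (Theorem~\ref{thm:ladder}). We attach to each problem a \emph{depth} $k$, which can be computed by finitely many linear programs. If $k$ is finite, the exponent of the minimax regret is
\[
\alpha_k=\frac{2^k}{2^{k+1}-1}\in\Big\{1,\tfrac23,\tfrac47,\tfrac8{15},\dots\Big\}.
\]
If $k$ is infinite, regret is of order $\sqrt n$ or at most logarithmic. Every depth occurs (Theorem~\ref{thm:examples}).

The numbers $\alpha_k$ are the exponents that Perchet et al.\ (2016) found for ordinary bandits when the policy is restricted to $k+1$ batches. Here the policy is unrestricted, and the target itself determines how many rounds of adaptation are useful. At depth $k$, a policy with $k+1$ batches attains the optimal exponent, and no policy with fewer does.

The \emph{second contribution} concerns arbitrary Lipschitz targets on convex models satisfying Assumption~\ref{as:model}, which may be nonparametric. For almost every vector of known treatment costs, minimax regret has exact order $0$, $\sqrt n$, $n^{2/3}$ or $n$ (Theorem~\ref{thm:generic}). The order is determined by ordinal properties of the optimal choice. In particular, regret is $O(\sqrt n)$ exactly when changing treatments that stay suboptimal cannot change which treatments are optimal.

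A converse to KPV follows (Corollary~\ref{cor:sep}). Suppose there are at least three treatments and no restrictions across their distributions. Then a Lipschitz target allows regret $O(\sqrt n)$ at all costs only if, up to a common term, it values each treatment by its own distribution.

Section~\ref{sec:pol} introduces two policies, and Sections~\ref{sec:pl} and~\ref{sec:lip} contain the classifications. All proofs are in the appendices.

\section{Setting and assumptions}

Subjects $t=1,\dots,n$ are assigned in turn to treatments in $\I=\{1,\dots,K\}$, where $K\geq2$. Their vectors of potential outcomes are i.i.d. The outcome under treatment $i$ has cdf $F^i_\theta$ on $[a,b]$, where $\theta\in\Theta$ is unknown. A policy chooses the treatment $\pi_t$ from past assignments, their outcomes and external randomization. It may use $n$, and it is called \emph{anytime} if it does not. We write $S_i(t)$ for the number of the first $t$ subjects who receive treatment $i$.

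Treatment $i$ is valued by a known function $\T_i:\Theta\to\R$. Its gap and the set of optimal treatments are
\[
\Delta_i(\theta)=\max_j\T_j(\theta)-\T_i(\theta),\qquad O(\theta)=\{i:\Delta_i(\theta)=0\}.
\]
The minimax regret is
\[
R_n^*=\inf_\pi\sup_{\theta\in\Theta}\ \E_\theta\sum_{t=1}^n\Delta_{\pi_t}(\theta).
\]
Put $d_i(\theta,\theta')=\|F^i_\theta-F^i_{\theta'}\|_\infty$. Treatment $i$ cannot tell $\theta$ from $\theta'$ if this number is zero.

\begin{assumption}\label{as:model}
The set $\Theta$ is a nonempty, bounded, convex and separable subset of a normed space. Each map $\theta\mapsto F^i_\theta$ is affine, and $d_i(\theta,\theta')\leq\|\theta-\theta'\|$. There is an $H\geq1$ such that, for all nonempty $P\subseteq\I$ and all $\theta,\theta'\in\Theta$, some $\theta''\in\Theta$ satisfies
\begin{equation}\label{eq:reg}
d_i(\theta'',\theta')=0\ \text{ for all } i\in P,\qquad \|\theta''-\theta\|\leq H\max_{i\in P}d_i(\theta,\theta').
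\end{equation}
\end{assumption}

We say that $\theta''$ is obtained by \emph{matching $\theta$ to $\theta'$ on $P$}. For empty $P$ we take $\theta''=\theta$. Condition~\eqref{eq:reg} excludes ill-posed inverse problems. Separability is used only to make the policies measurable.

\begin{assumption}\label{as:lip}
Each $\T_i$ is Lipschitz continuous on $\Theta$.
\end{assumption}

The gaps are then bounded and Lipschitz. We denote by $C$ a common Lipschitz constant of the gaps.

\subsection{Models and targets that satisfy the assumptions}

In a \emph{product model}, $\theta=(F^1,\dots,F^K)$ ranges over $\mathcal D_1\times\dots\times\mathcal D_K$, with norm $\max_i\|F^i\|_\infty$. Each $\mathcal D_i$ is a convex separable set of cdfs, such as all cdfs whose atoms lie in a given countable set. Replacing the coordinates in $P$ gives \eqref{eq:reg} with $H=1$.

In a \emph{polytope model}, $\Theta$ is a polytope in $\R^d$ and the maps $\theta\mapsto F_\theta^i$ are affine. After rescaling the norm, Assumption~\ref{as:model} follows from Hoffman's bound, recalled in Appendix~\ref{app:aux}. This case allows restrictions across treatments and parameters that are only partially identified. For example, $\theta$ may be the joint distribution of discrete potential outcomes and compliance types.

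The following targets are Lipschitz in a product model.
\begin{enumerate}
\item The targets $\T_i=\T(F^i)$ of KPV.
\item The negative poverty gap $\T_i=-\int(z-y)^+dF^i(y)$, where the poverty line $z$ is half the mean of the status quo $F^1$.
\item The win probability against a control, $\T_i=\frac12\int(F^1(y)+F^1(y-))\,dF^i(y)$.
\item Savage's criterion $\T_i=\min_{\mathsf W}\,[\mathsf W(F^i)-\max_j\mathsf W(F^j)]$, where $\mathsf W$ ranges over finitely many Lipschitz welfare measures.
\end{enumerate}

\subsection{Further notation and an exploration condition}

The symbols $\lesssim$, $\gtrsim$ and $\asymp$ refer to all $n\geq3$. They hide positive constants that may depend on the problem, including $K$, but not on $n$.

A policy has \emph{$B$ batches} if there are deterministic times $0=t_0\leq\dots\leq t_B=n$ such that assignments in $(t_{b-1},t_b]$ use no outcome after $t_{b-1}$. A randomized trial followed by a roll-out has two batches.

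For $Q\subseteq\Theta$ let $d_i(Q)=\sup_{\theta,\theta'\in Q}d_i(\theta,\theta')$. We use the same notation for tuples of parameters.

\begin{definition}
Let $k\geq1$. Condition $(E_k)$ holds if there is an $A>0$ with the following property. Whenever $Q\subseteq\Theta$ is nonempty, $w\in[0,\infty)^K$ has at most $k$ distinct entries, and $d_j(Q)\leq w_j$ for all $j$, some treatment $i$ satisfies
\[
\sup_{\theta\in Q}\Delta_i(\theta)\leq Aw_i .
\]
\end{definition}

Think of $Q$ as a confidence set and of $w_j$ as the accuracy with which $F^j$ is known. The condition asks for a treatment whose loss is justified by what remains to be learned about it. Comparisons of loss with information underlie the information ratio of Russo and Van Roy (2014) and the decision-estimation coefficient of Foster et al.\ (2021). What matters here is the number of distinct accuracies for which the comparison holds. Condition $(E_K)$ places no restriction on $w$.

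\section{Two policies and their regret bounds}\label{sec:pol}

\subsection{A batched elimination policy}

Suppose that $(E_k)$ holds with constant $A$. Set
\[
\beta_k=\frac{2^{k-1}-1}{2^{k+1}-1},\qquad M=n^{\alpha_k}(\log n)^{\beta_k},\qquad u_l=\Big(\frac{\log n}{M}\Big)^{1-2^{-l}},\qquad s_l=\Big\lceil\frac M{u_{l-1}}\Big\rceil,
\]
and $A'=2H(C+4A)$. The $u_l$ decrease from $u_0=1$. Up to logarithms, the batch sizes below are those of Perchet et al.\ (2016).

\begin{policy}\label{pol:batch}
Start with $\A_1=\I$ and $B_0=\Theta$. In batch $l=1,\dots,k$, assign $Ks_l$ subjects cyclically to the treatments in $\A_l$. Let $\hat F_{j,l}$ be the empirical cdf of the first $s_l$ outcomes of treatment $j$ in this batch.
\begin{enumerate}
\item After batch $l<k$, set
\begin{align*}
B_l&=\{\theta\in B_{l-1}:\|F^j_\theta-\hat F_{j,l}\|_\infty<u_l\text{ for all }j\in\A_l\},\\
\A_{l+1}&=\{i\in\A_l:\Delta_i\leq A'u_l\text{ on }B_l\}.
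\end{align*}
Put $w_j=4Hu_l$ for $j\in\A_l\setminus\A_{l+1}$.
\item After batch $k$, put $w_j=0$ for $j\in\A_k$. Choose $\hat\theta\in B_{k-1}$ that minimizes $\max_{j\in\A_k}\|F^j_\theta-\hat F_{j,k}\|_\infty$ to within $1/n$.
\item Give all remaining subjects a treatment in $\A_k$ that is optimal throughout
\[
Q=\{\theta\in\Theta:d_j(\theta,\hat\theta)\leq w_j\text{ for all }j\}.
\]
\end{enumerate}
Stop when the subjects run out. If a step cannot be carried out, use treatment $1$ from then on.\footnote{In both policies $\hat\theta$ is the first suitable element of a fixed countable dense subset of $\Theta$, and ties go to the smallest index. The sets $B_l$ are relatively open, so suprema and infima of continuous functions over them can be taken along that subset. Hence the policies are measurable.}
\end{policy}

\begin{theorem}\label{thm:batch}
Under Assumptions~\ref{as:model} and~\ref{as:lip} and Condition $(E_k)$, Policy~\ref{pol:batch} has $k+1$ batches and maximal regret $\lesssim n^{\alpha_k}(\log n)^{\beta_k}$.
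\end{theorem}

For $k=1$ this is an explore-then-commit policy, and the bound is $n^{2/3}$ because $\beta_1=0$.

\subsection{An anytime policy}

The second policy uses confidence widths of the MOSS type (Audibert and Bubeck, 2009; Degenne and Perchet, 2016). It needs none of the constants $A$, $C$ and $H$.

\begin{policy}\label{pol:any}
At time $t$, proceed as follows.
\begin{enumerate}
\item For each $j$, let $s_j$ be the largest of $1,2,4,\dots$ not exceeding $S_j(t-1)$. Let $\hat F_j$ be the empirical cdf of the first $s_j$ outcomes of $j$, and let $v_j=\sqrt{\log(et/s_j)/s_j}$. If $S_j(t-1)=0$, take $v_j=1$ and any fixed cdf.
\item Choose $\hat\theta$ that minimizes $\xi_t(\theta)=\max_j(\|F^j_\theta-\hat F_j\|_\infty-v_j)^+$ to within $1/t$.
\item With $Q=\{\theta\in\Theta:d_j(\theta,\hat\theta)\leq4v_j\text{ for all }j\}$, assign the treatment $i$ that minimizes $\sup_Q\Delta_i/v_i$.
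\end{enumerate}
\end{policy}

\begin{theorem}\label{thm:any}
Under Assumptions~\ref{as:model} and~\ref{as:lip} and Condition $(E_K)$, Policy~\ref{pol:any} has maximal regret $\lesssim\sqrt n$.
\end{theorem}

\section{Piecewise affine targets}\label{sec:pl}

\begin{assumption}\label{as:pl}
The model is a polytope model, and $\Theta$ is a finite union of polytopes on each of which every $\T_i$ is affine. For each $i$, the likelihood ratios $dF^i_\theta/dF^i_{\theta'}$ exist and are bounded uniformly in $\theta,\theta'\in\Theta$.
\end{assumption}

This implies Assumptions~\ref{as:model} and~\ref{as:lip}. The likelihood ratios are bounded if outcomes take finitely many values, each with probability bounded away from zero. Piecewise affine targets then include trimmed means, expected shortfalls, Kolmogorov and Wasserstein-1 distances to a control, and maxima, minima and linear combinations of these.

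After subdividing according to which treatment is optimal, we may write $\Theta$ as a finite union of polytopes, called \emph{cells}, on which every $\Delta_i$ is affine. Choose one cell $\Theta_i$ for each treatment and let $\sigma=\Theta_1\times\dots\times\Theta_K$. In a tuple $q=(\theta_1,\dots,\theta_K)\in\sigma$, the parameter $\theta_i$ is a potential objection to treatment $i$. For $X\subseteq\I$ define
\begin{align*}
Z_\sigma(X)&=\{q\in\sigma:d_j(q)=0\text{ for all }j\notin X\},\\
\Gamma_\sigma(X)&=\{i:\Delta_i(\theta_i)>0\text{ for some }q\in Z_\sigma(X)\}.
\end{align*}
Thus $\Gamma_\sigma(X)$ contains the treatments that can be made costly while only those in $X$ are informative. Membership in it is decided by a linear program.

\begin{definition}
Let $X_0=\emptyset$ and $X_{l+1}=\Gamma_\sigma(X_l)$. The \emph{depth} is the least $k\geq0$ such that $X_{k+1}=\I$ for some $\sigma$. It is infinite if there is no such $k$.
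\end{definition}

Since $\Gamma_\sigma$ is monotone, the $X_l$ increase, and a finite depth is less than $K$. The iteration resembles facial reduction in conic programming, whose length also governs exponents of the form $2^{-k}$ (Sturm, 2000).

We say that the problem has a \emph{margin} if, for some $\rho>0$, every $Q$ with $\max_jd_j(Q)\leq\rho$ admits a treatment that is optimal throughout $Q$.

\begin{theorem}\label{thm:ladder}
Suppose that Assumption~\ref{as:pl} holds, and let $k$ be the depth.
\begin{enumerate}
\item If $k=0$, then $R_n^*\asymp n$.
\item If $1\leq k<\infty$, then
\[
n^{\alpha_k}\lesssim R_n^*\lesssim n^{\alpha_k}(\log n)^{\beta_k}.
\]
Policy~\ref{pol:batch} attains the upper bound with $k+1$ batches. Every policy with at most $k$ batches has maximal regret $\gtrsim n^{\alpha_{k-1}}$.
\item If $k=\infty$ and there is no margin, then $R_n^*\asymp\sqrt n$, attained by Policy~\ref{pol:any}. If there is a margin, then $k=\infty$ and $R_n^*\lesssim\log n$.
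\end{enumerate}
\end{theorem}

In particular, the depth does not depend on the choice of cells. Depth zero occurs if $\Theta=[-1,1]$, $\T_1=-\T_2=\theta$, and outcomes do not depend on $\theta$. All other finite depths occur in ordinary Bernoulli bandits with suitable targets. Write $y^+=\max(y,0)$ and $y^-=(-y)^+$.

\begin{theorem}\label{thm:examples}
Let treatment $j$ have Bernoulli$(\frac12+x_j)$ outcomes, where $x\in[-\frac14,\frac14]^K$.
\begin{enumerate}
\item Let $k\geq1$ and $K=k+2$. The following target has depth $k$:
\begin{gather*}
\T_1=-1,\qquad \T_j=-|x_{j-1}|\quad(2\leq j\leq k),\\
\T_{k+1}=-\min_{j\leq k}x_j^+,\qquad\T_{k+2}=-\min_{j\leq k}x_j^-.
\end{gather*}
\item For $K=6$, the target $(\T_1,\dots,\T_6)=-(1,|x_1|,x_2^+,x_2^-,x_1^+,x_1^-)$ has depth $2$, and $R_n^*\asymp n^{4/7}(\log n)^{1/7}$.
\end{enumerate}
\end{theorem}

The second part shows that the logarithm in Theorem~\ref{thm:ladder} cannot be removed in general.

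To see the mechanism in the first part, take $k=2$ and compare $(x_1,x_2)=(u,v)$ with $(-u,-v)$, where $0<v<u$. Telling them apart costs about $1/u^2$ with treatment $1$, and about $u/v^2$ with treatment $2$. Guessing costs $nv$. The three costs equal $n^{4/7}$ when $u=n^{-2/7}$ and $v=n^{-3/7}$. The coordinate that makes treatment $1$ informative is the one that makes treatment $2$ expensive, and the depth counts the links in such a chain.

\begin{remark}
Theorem~\ref{thm:ladder} also covers arbitrary outcome distributions on $[0,1]$ if the targets are piecewise affine in the means and the mean vector ranges over a polytope in $(0,1)^K$. Replacing each outcome $Y$ by a Bernoulli$(Y)$ draw shows that minimax regret equals that of the Bernoulli submodel.
\end{remark}

\section{Lipschitz targets and treatment costs}\label{sec:lip}

We now drop Assumption~\ref{as:pl}. Let treatment $i$ have a known cost $c_i$. Gaps, optimal sets and $R_n^*(c)$ then refer to the net values $\T_i-c_i$.

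\begin{definition}
At a given $c\in\R^K$, the problem
\begin{enumerate}
\item is \emph{trivial} if some treatment is optimal on all of $\Theta$;
\item is \emph{identified} if $O(\theta)=O(\theta')$ whenever $d_i(\theta,\theta')=0$ for all $i$;
\item satisfies \emph{independence of irrelevant alternatives (IIA)} if $O(\theta)=O(\theta')$ whenever $d_i(\theta,\theta')=0$ for all $i$ that are optimal somewhere on the segment $[\theta,\theta']$.
\end{enumerate}
\end{definition}

IIA implies identification. It is a local relative of the non-bossiness of Satterthwaite and Sonnenschein (1981). It takes the place of local observability, the linear-algebraic condition used in partial monitoring.

\begin{theorem}\label{thm:generic}
Under Assumptions~\ref{as:model} and~\ref{as:lip}, for Lebesgue-almost every $c\in\R^K$,
\[
R_n^*(c)\asymp
\begin{cases}
0&\text{if the problem is trivial,}\\
\sqrt n&\text{if it is nontrivial and satisfies IIA,}\\
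n^{2/3}&\text{if it is identified and violates IIA,}\\
n&\text{if it is not identified.}
\end{cases}
\]
In the last three cases every two-batch policy has maximal regret $\gtrsim n^{2/3}$. The upper bounds hold for every $c$. They are attained by Policy~\ref{pol:any} in the second case and by Policy~\ref{pol:batch} with $k=1$ in the third.
\end{theorem}

At almost every cost, therefore, a trial followed by a roll-out is rate optimal in a nontrivial problem exactly when IIA fails.

By Theorem~\ref{thm:examples}, the exceptional null set cannot be dispensed with. It also matters in finite samples. Since $|R_n^*(c)-R_n^*(c')|\leq2n\|c-c'\|_\infty$, an intermediate rate at one cost vector governs nearby cost vectors over long horizons.

\begin{corollary}\label{cor:sep}
Consider Lipschitz targets in a product model with $K\geq3$. If
\begin{equation}\label{eq:sep}
\T_i(\theta)=\mathsf U_i(F^i)+\mathsf V(\theta)\quad\text{for all }i
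\end{equation}
for some functions $\mathsf U_i$ and $\mathsf V$, then $R_n^*(c)\lesssim\sqrt n$ for every $c$. Otherwise $R_n^*(c)\asymp n^{2/3}$ for almost every $c$ in a nonempty open set.
\end{corollary}

The common term $\mathsf V$ does not affect regret, so \eqref{eq:sep} is the setting of KPV with treatment-specific functionals. For $K=2$, a product model always satisfies IIA, because $O(\theta)\neq O(\theta')$ requires both treatments to be optimal somewhere on the segment.

\begin{example}
Consider the win probability against control, with $K=3$, zero costs and arbitrary distributions on $\{0,\dots,5\}$. Take $F^2=\delta_3$, $F^3=\frac12(\delta_1+\delta_5)$ and $F^1=\frac12(\delta_0+\tau\delta_2+(1-\tau)\delta_4)$. The three values are $\frac12$, $\frac{1+\tau}2$ and $\frac34$. The control is never optimal, yet it decides between the other two treatments. Their values cross linearly at $\tau=\frac12$, so Step~4 of the proof of Theorem~\ref{thm:generic} applies directly, and $R_n^*\asymp n^{2/3}$.
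\end{example}

\section{Conclusion}

When treatments are valued relative to one another, the criterion determines how much adaptivity is useful. Under Assumption~\ref{as:pl} the answer is given by the depth. For Lipschitz targets on the models of Assumption~\ref{as:model}, at almost all costs, it is given by identification and IIA. We have not optimized the dependence on $K$ or addressed the computational cost of the policies. Piecewise affine targets at exceptional costs also remain unclassified when outcome probabilities may vanish.

\appendix

\section{Auxiliary results}\label{app:aux}

We use the following standard facts.
\begin{itemize}
\item For the empirical cdf $\hat F$ of $s$ independent draws from $F$, we have $\p(\|\hat F-F\|_\infty\geq x)\leq2e^{-2sx^2}$ (the DKW inequality; Massart, 1990).
\item If $Z$ is a polytope and $L$ is an affine map into a normed space, there is an $h$ such that $\operatorname{dist}(z,Z\cap L^{-1}(y))\leq h\|Lz-y\|$ for all $z\in Z$ and $y\in L(Z)$ (Hoffman, 1952).
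\item We may assume that the successive outcomes of each treatment are read from its own i.i.d.\ sequence. The Kullback--Leibler divergence between the laws of the history under $\theta$ and $\theta'$ is $\E_\theta\sum_t\KL(F_\theta^{\pi_t},F_{\theta'}^{\pi_t})$ (Lattimore and Szepesv\'ari, 2020, Section~4.6 and Lemma~15.1).
\end{itemize}

For a tuple $q=(\theta_1,\dots,\theta_K)$ let $\kappa_i(q)=\max_j\KL(F^i_{\theta_1},F^i_{\theta_j})$.

\begin{lemma}\label{lem:lb}
Let $M>0$. If a tuple satisfies $\Delta_i(\theta_i)\geq M(\kappa_i(q)+1/n)$ for all $i$, then $R_n^*\geq M/(4K^4)$.
\end{lemma}

\begin{proof}
Put $a_i=\kappa_i(q)+1/n$ and $\eta=1/(2K^2)$. Fix a policy, and let $\tau\leq n$ be the first time at which $\sum_{t\leq\tau}a_{\pi_t}\geq\eta$. Stop the experiment after $\pi_\tau$ is chosen and before its outcome is seen. Since $\sum_{t<\tau}a_{\pi_t}<\eta$, the laws of the stopped history under $\theta_1$ and $\theta_j$ have divergence at most $\eta$. By Pinsker's inequality, they are within $1/(2K)$ in total variation.

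One of the events $\{a_iS_i(\tau)\geq\eta/K\}$ always occurs. For some $i$ this event thus has probability at least $1/K$ under $\theta_1$, and at least $1/(2K)$ under $\theta_i$. On it, the regret under $\theta_i$ is at least $M\eta/K$.
\end{proof}

The second claim of the next lemma follows the argument of Perchet et al.\ (2016).

\begin{lemma}\label{lem:batchlb}
Let $\gamma,\kappa,\eps_0>0$. Suppose that for every $\eps\in(0,\eps_0]$ some tuple satisfies $\Delta_i(\theta_i)\geq\gamma\eps$ and $\kappa_i(q)\leq\kappa\eps^2$ for all $i$. Then $R_n^*\gtrsim\sqrt n$. For fixed $B$, every policy with $B$ batches has maximal regret $\gtrsim n^{\alpha_{B-1}}$.
\end{lemma}

\begin{proof}
The first claim is Lemma~\ref{lem:lb} with $\eps=\eps_0/\sqrt n$.

For the second, fix $\eta\in(0,\eps_0]$ with $\kappa\eta^2\leq1/(2K^2)$, and put $y_b=t_b+1$. For batch $b$ use $\eps=\eta/\sqrt{y_{b-1}}$. The laws of the assignments in this batch under $\theta_1$ and $\theta_j$ are within $1/(2K)$ in total variation. As above, some $i$ receives at least a share $1/K$ of the batch with $\theta_i$-probability at least $1/(2K)$.

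Let $R$ be the maximal regret multiplied by $2K^2/(\gamma\eta)$. We have shown that $y_b-y_{b-1}\leq R\sqrt{y_{b-1}}$ for all $b$. The first nonempty batch gives $R\geq1$. Induction from $y_0=1$ gives $y_b\lesssim R^{2-2^{1-b}}$. Take $b=B$.
\end{proof}

\section{Proofs of results in Sections~\ref{sec:pol}, \ref{sec:pl} and~\ref{sec:lip}}

\subsection{Proof of Theorem~\ref{thm:batch}}

The choice of parameters gives
\[
s_lu_l^2\geq\log n,\qquad s_lu_{l-1}\leq2M,\qquad n/\sqrt{s_k}\leq n\sqrt{u_{k-1}/M}=M .
\]
Let $\theta$ be the true parameter. By the DKW inequality, with probability at least $1-2Kk/n^2$, all empirical cdfs in batches $l<k$ satisfy $\|\hat F_{j,l}-F^j_\theta\|_\infty<u_l$. The complementary event contributes bounded regret, so we work on this event. Then $\theta\in B_{k-1}$.

\emph{The last step can be carried out.} Take any $\hat\theta\in B_{k-1}$. We have $d_j(Q)\leq2w_j$, and $w$ has at most $k$ distinct entries. By $(E_k)$, some $i$ satisfies $\Delta_i\leq2Aw_i$ on $Q$.

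Suppose that $i\in\A_l\setminus\A_{l+1}$ for some $l<k$. Then $\Delta_i(\theta')>A'u_l$ for some $\theta'\in B_l$. Match $\theta'$ to $\hat\theta$ on $\A_l$. As both points lie in $B_l$, the result satisfies $\|\theta''-\theta'\|\leq2Hu_l$. If $j$ was dropped after batch $m<l$, then
\[
d_j(\theta'',\hat\theta)\leq2Hu_l+2u_m\leq w_j .
\]
Hence $\theta''\in Q$. But $\Delta_i(\theta'')>(A'-2CH)u_l=2Aw_i$, a contradiction. Therefore $i\in\A_k$, no $\A_l$ is empty, and $i$ is optimal throughout $Q$.

\emph{The regret.} Batch $1$ costs $\lesssim s_1\lesssim M$. Each batch $l=2,\dots,k$ costs at most $Ks_lA'u_{l-1}\lesssim M$.

For the last batch, match $\theta$ to $\hat\theta$ on $\A_k$, obtaining $\theta''$. If $k=1$, then $\theta''\in Q$ by construction. If $k\geq2$, then $\|\theta''-\theta\|\leq2Hu_{k-1}$, and $\theta''\in Q$ by the calculation above. The chosen treatment $i$ is optimal at $\theta''$, so
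\[
\Delta_i(\theta)\leq CH\max_{j\in\A_k}d_j(\theta,\hat\theta)\leq CH\Big(2\max_{j\in\A_k}\|\hat F_{j,k}-F^j_\theta\|_\infty+\frac1n\Big).
\]
By the DKW inequality, the right side has expectation $\lesssim s_k^{-1/2}+1/n$. The last batch therefore also costs $\lesssim M$. \qed

\subsection{Proof of Theorem~\ref{thm:any}}

Fix $t$, and let $\theta$ be the true parameter. Since $d_j(Q)\leq8v_j$, Condition $(E_K)$ shows that $\Delta_{\pi_t}\leq8Av_{\pi_t}$ on $Q$.

We next show that $\theta$ is close to $Q$. With $\zeta=2\xi_t(\theta)+1/t$, we have $d_j(\theta,\hat\theta)\leq2v_j+\zeta$ for all $j$. Put $r_l=(3H)^l\zeta$. One of the $K+1$ intervals $(r_l,r_{l+1}]$, $l=0,\dots,K$, contains none of the numbers $2v_j$. Match $\theta$ to $\hat\theta$ on $P=\{j:2v_j\leq r_l\}$. Then $\|\theta''-\theta\|\leq2Hr_l$, and for $j\notin P$,
\[
d_j(\theta'',\hat\theta)\leq2v_j+\zeta+2Hr_l\leq2v_j+r_{l+1}\leq4v_j .
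\]
Thus $\theta''\in Q$, and
\begin{equation}\label{eq:round}
\Delta_{\pi_t}(\theta)\leq8Av_{\pi_t}+C(3H)^{K+1}\big(2\xi_t(\theta)+1/t\big).
\end{equation}

For a sample of size $s$, integrating the DKW inequality gives $\E[((\|\hat F-F\|_\infty-v)^+)^2]\leq e^{-2sv^2}/s$. Summing over treatments and over powers of two $s\leq t$ yields
\[
\E\,\xi_t(\theta)^2\leq K\sum_s\frac1s\Big(\frac s{et}\Big)^2\leq\frac Kt .
\]
If $S_j(t-1)=m\geq1$, then $v_j^2\leq2\log(2en/m)/m$. Hence the widths of the assigned treatments satisfy
\[
\sum_{t=1}^nv_{\pi_t}\leq K+K\sqrt n\int_0^1\sqrt{2\log(2e/x)/x}\,dx\lesssim\sqrt n .
\]
Summing \eqref{eq:round} over $t$ and taking expectations proves the theorem. \qed

\subsection{Proof of Theorem~\ref{thm:ladder}}

\emph{Step 1: depth at least $k\geq1$ implies $(E_k)$.} There is an $A>0$ such that, for all $\sigma$, all $X\neq\I$, all $i\notin\Gamma_\sigma(X)$ and all $q\in\sigma$,
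\begin{equation}\label{eq:hoff}
\Delta_i(\theta_i)\leq A\max_{j\notin X}d_j(q).
\end{equation}
Indeed, there are only finitely many pairs $(\sigma,X)$. If $Z_\sigma(X)$ is nonempty, the left side is Lipschitz in $q$ and vanishes on $Z_\sigma(X)$, so Hoffman's bound applies. If $Z_\sigma(X)$ is empty, the maximum is bounded away from zero by compactness, while the left side is bounded.

Suppose that $(E_k)$ fails with this $A$ for some $Q$ and $w$. Choose $\theta_i\in Q$ with $\Delta_i(\theta_i)>Aw_i$, and cells $\Theta_i\ni\theta_i$. For this $\sigma$, none of $X_0,\dots,X_k$ equals $\I$. Let $W_l=\max_{j\notin X_l}w_j$. For $l<k$ and $i\notin X_{l+1}$, inequality \eqref{eq:hoff} gives $w_i<W_l$. Hence $W_0>W_1>\dots>W_k$ are $k+1$ distinct entries of $w$, a contradiction.

The upper bounds $n^{\alpha_k}(\log n)^{\beta_k}$ and $\sqrt n$ now follow from Theorems~\ref{thm:batch} and~\ref{thm:any}. The bound $R_n^*\lesssim n$ holds because gaps are bounded.

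\emph{Step 2: the lower bound at finite depth $k\geq0$.} Let $f_\theta$ be the density of $F^i_\theta$ with respect to a fixed $F^i_{\theta_0}$. These densities are bounded above and away from zero. Bounding $\KL$ by the $\chi^2$-divergence shows that $\KL(F^i_\theta,F^i_{\theta'})$ is at most a constant times the squared $L^2(F^i_{\theta_0})$ norm of $f_\theta-f_{\theta'}$. These differences span a finite-dimensional space, on which all norms are equivalent. So there is a $\kappa$ with
\begin{equation}\label{eq:quad}
\KL(F^i_\theta,F^i_{\theta'})\leq\kappa\,d_i(\theta,\theta')^2\quad\text{for all }i,\theta,\theta'.
\end{equation}

Take $\sigma$ with $X_{k+1}=\I$. Then $X_1\neq\emptyset$. For each $l=0,\dots,k$ there is a tuple $q^l\in Z_\sigma(X_l)$ with $\Delta_i(\theta^l_i)>0$ for all $i\in X_{l+1}$. To obtain it, average one witness for each such $i$; the set $Z_\sigma(X_l)$ is convex, and $\Delta_i$ is affine and nonnegative on $\Theta_i$.

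In this step put $M=n^{\alpha_k}$ and $u_l=M^{-(1-2^{-l})}$. Then $u_{l+1}^2=u_l/M$ and $1/n=u_k/M$. Define
\[
q=\frac{u_0q^0+\dots+u_kq^k}{u_0+\dots+u_k}\in\sigma .
\]
The denominator lies in $[1,k+1]$. Every treatment $i$ belongs to $X_{l+1}\setminus X_l$ for exactly one $l$. By affinity, $\Delta_i(\theta_i)\geq\gamma u_l$, with $\gamma>0$ independent of $n$.

Moreover, $d_i(q^m)=0$ for $m\leq l$, because $i\notin X_m$. Thus $d_i(q)\leq ku_{l+1}$ if $l<k$, and $d_i(q)=0$ if $l=k$. By \eqref{eq:quad},
\[
\kappa_i(q)+\frac1n\leq(\kappa k^2+1)\frac{u_l}M .
\]
Lemma~\ref{lem:lb} gives $R_n^*\gtrsim M=n^{\alpha_k}$.

\emph{Step 3: the margin and the number of batches.} Suppose there is a margin. Assign each treatment $\lceil4\rho^{-2}\log n\rceil$ times. Then commit to a treatment that is optimal throughout $\{\theta:\max_j\|F^j_\theta-\hat F_j\|_\infty<\rho/2\}$. This set misses the true parameter with probability at most $2K/n^2$, so $R_n^*\lesssim\log n$. By Step~2 the depth is infinite.

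Suppose there is no margin. Then there is a sequence of tuples with $\Delta_i(\theta_i)>0$ for all $i$ and $\max_jd_j(q)\to0$. Infinitely many lie in the same $\sigma$. Let $q^1$ be one of these, and let $q^0\in\sigma$ be a limit point. The tuple $q=(1-\eps)q^0+\eps q^1$ has $\Delta_i(\theta_i)\geq\gamma\eps$ and $d_i(q)\leq\eps$ for all $i$, with a fixed $\gamma>0$. By \eqref{eq:quad}, Lemma~\ref{lem:batchlb} applies and gives the two remaining lower bounds. \qed

\subsection{Proof of Theorem~\ref{thm:examples}}

In both parts $\max_i\T_i=0$, so $\Delta_i=-\T_i$.

\emph{Part 1.} Let the cells be determined by the signs of $x_1,\dots,x_k$ and the order of their absolute values. The sequence $X_l$ can reach $\I$ only if these coordinates are all nonnegative on $\Theta_{k+1}$ and all nonpositive on $\Theta_{k+2}$. For such a $\sigma$ and $j\leq k$, the equation $d_j(q)=0$ forces $x_j=0$ in every member of $q$. Therefore
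\[
\Gamma_\sigma(\{1,\dots,l\})\subseteq\{1,\dots,l+1\}\quad\text{for }0\leq l<k,
\]
and the depth is at least $k$.

Now take $\Theta_i=\{x_1\geq\dots\geq x_k\geq0\}$ for $i\leq k+1$, and $\Theta_{k+2}=-\Theta_1$. Let $e_l$ have its first $l$ coordinates equal to $1/4$ and the rest zero. The tuples $(e_l,\dots,e_l,-e_l)$ show that the inclusions are equalities and that $\Gamma_\sigma(\{1,\dots,k\})=\I$. So the depth is $k$.

\emph{Part 2.} Let the cells be determined by the signs of $x_1$ and $x_2$. To reach $\I$, the choice $\sigma$ must contain cells of both signs in each of these coordinates. Then $X_1=\{1\}$ and $X_2\subseteq\{1,2,5,6\}$. If no $\Delta_i$ vanishes identically on $\Theta_i$, equality holds and $X_3=\I$. So the depth is $2$, and Theorem~\ref{thm:ladder} gives the upper bound.

For the lower bound it suffices to consider large $n$. Put $L=\log n$, $M=n^{4/7}L^{1/7}$, $u=\sqrt{L/M}$ and $v=\sqrt{u/M}$. Then $nv=M$ and $v/u\leq n^{-1/7}$. Let $\p$, $\p'$ and $\p''$ correspond to $(x_1,x_2)=(u,v)$, $(-u,v)$ and $(u,-v)$, with all other coordinates zero.

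Suppose a policy has maximal regret at most $\eps M$, where $\eps\leq1/2$, and write $S_i=S_i(n)$. Under $\p$ we have $\E S_1\leq\eps M$ and $\E S_2\leq\eps M/u$. By \eqref{eq:quad},
\[
\KL(\p,\p')\leq4\kappa\eps L,\qquad\KL(\p,\p'')\leq4\kappa\eps .
\]
Let $D=\{S_6\geq n/2\}$. Markov's inequality gives $\p'(D)\leq2\eps v/u\leq n^{-1/7}$. Since $\KL(\p,\p')\geq\p(D)\log(1/\p'(D))-\log2$, it follows that $\p(D)\leq28\kappa\eps+o(1)$.

Treatments $1,2,3,5$ have gap at least $v$ under $\p$, so $\p(S_1+S_2+S_3+S_5\geq n/4)\leq4\eps$. Hence
\[
\p(S_4\geq n/4)\geq1-(28\kappa+4)\eps-o(1),\qquad\text{whereas}\qquad\p''(S_4\geq n/4)\leq4\eps .
\]
By Pinsker's inequality these probabilities differ by at most $\sqrt{2\kappa\eps}$. This is impossible for a small fixed $\eps$ and large $n$. \qed

\subsection{Proof of Theorem~\ref{thm:generic}}

\emph{Step 1: upper bounds, for every $c$.} Suppose the problem is identified and $d_j(Q)\leq w$ for all $j$. Fix $\theta_0\in Q$ and $i\in O(\theta_0)$. Matching any $\theta\in Q$ to $\theta_0$ on $\I$ gives a point within $Hw$ of $\theta$ at which $i$ is optimal. So $\Delta_i\leq CHw$ on $Q$, and $(E_1)$ holds.

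Now suppose that IIA holds and $d_j(Q)\leq w_j$ for all $j$. As in Bart\'ok, Zolghadr and Szepesv\'ari (2012), we look for the least explored plausible treatment. Fix $\theta_0\in Q$. For $r\geq0$, the set
\[
B(r)=\{\theta\in\Theta:d_j(\theta,\theta_0)\leq w_j+r\text{ for all }j\}
\]
is convex and contains $Q$. Let $P(r)$ be the set of treatments that are optimal somewhere in $B(r)$. Define
\[
r_0=0,\qquad r_{l+1}=r_l+2H\Big(r_l+\max_{j\in P(r_l)}w_j\Big).
\]
The nonempty sets $P(r_l)$ increase, so $P(r_l)=P(r_{l+1})=:P$ for some $l<K$. Let $i$ maximize $w_j$ over $P$. For $m\leq l$ we have $r_{m+1}+w_i\leq3H(r_m+w_i)$, and so $r_{l+1}\leq(3H)^Kw_i$.

Choose $\theta'\in B(r_l)$ with $i\in O(\theta')$. Given $\theta\in Q$, match $\theta$ to $\theta'$ on $P$. Then
\[
\|\theta''-\theta\|\leq2H(w_i+r_l)\leq r_{l+1},
\]
so $\theta''\in B(r_{l+1})$. Every treatment that is optimal somewhere on $[\theta',\theta'']$ therefore lies in $P$. By IIA, $i\in O(\theta'')$. Hence $\Delta_i(\theta)\leq C(3H)^Kw_i$, which proves $(E_K)$.

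Theorems~\ref{thm:batch} and~\ref{thm:any} give the upper bounds in the two middle cases. The other two are immediate.

\emph{Step 2: countably many pairs suffice.} Call every pair $(\theta,\theta')$ a pair of type 1. Call it of type 2 at $c$ if every $i$ with $d_i(\theta,\theta')>0$ is nowhere optimal on $[\theta,\theta']$. Call it of type 3 if $d_i(\theta,\theta')=0$ for all $i$.

Let $V_r$ be the set of costs at which some pair of type $r$ has $O(\theta)\neq O(\theta')$. Then $V_1$ contains all nontrivial costs, $V_2$ is the set where IIA fails, and $V_3$ is the set where identification fails. Define $U_r\subseteq V_r$ by requiring $O(\theta)\cap O(\theta')=\emptyset$ instead.

Gaps are Lipschitz in $c$, uniformly in $\theta$, and segments are compact. Hence the costs at which a fixed pair witnesses membership in $U_r$ form an open set. So $U_r$ is open, and by the Lindel\"of property a countable list of pairs provides witnesses for all of $U_1$, $U_2$ and $U_3$.

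We claim that $V_r\setminus U_r$ is null. Let $c\in V_r$, and take a pair of type $r$ with $i\in O(\theta)\setminus O(\theta')$. Let $h\in\R^K$ be small, with $h_i<h_j$ for all $j\neq i$. At cost $c+h$ the pair keeps its type, $O(\theta)=\{i\}$, and still $i\notin O(\theta')$. So $U_r$ occupies at least a fraction $1/K$ of every small cube centered at $c$. By Lebesgue's density theorem, this happens at almost no point outside $U_r$.

\emph{Step 3: ties on these segments are crossed linearly.} For a listed pair put $\theta(\tau)=(1-\tau)\theta+\tau\theta'$. For $i\neq j$, the function $g_{ij}(\tau)=\T_i(\theta(\tau))-\T_j(\theta(\tau))$ is Lipschitz on $[0,1]$. Consider the set consisting of $0$, $1$ and all $\tau$ at which $g_{ij}'$ is zero or does not exist. Its image $N_{ij}$ under $g_{ij}$ is null, because a Lipschitz function $g$ maps a measurable set $E$ onto a set of measure at most $\int_E|g'|$.

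Discard all $c$ with $c_i-c_j\in N_{ij}$ for some $i\neq j$ and some listed pair. Discard also the sets $V_r\setminus U_r$. Only a null set of costs has been removed.

Fix a remaining $c\in V_r$ and a listed witness. The closed sets $\{\tau:i\in O(\theta(\tau))\}$ cover $[0,1]$, and none contains both endpoints. By connectedness, two of them meet at some $\tau_0$. By the choice of $c$, the point $\tau_0$ is interior, and the difference in net value between any two treatments optimal there has nonzero derivative.

Each treatment that is optimal at $\tau_0$ is thus beaten at a linear rate on one side of $\tau_0$. Every other treatment has a gap bounded away from zero near $\tau_0$. Hence there are $\gamma,\eps_0>0$, with $\tau_0\pm\eps_0\in(0,1)$, such that for each $\eps\in(0,\eps_0]$ we can choose
\[
\theta_i\in\{\theta(\tau_0-\eps),\theta(\tau_0+\eps)\}\quad\text{with}\quad\Delta_i(\theta_i)\geq\gamma\eps\qquad\text{for all }i.
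\]

\emph{Step 4: lower bounds.} We use the mixture bound employed by KPV. The distribution $F^i_{\theta(\tau)}$ is a mixture of two fixed distributions with weights $1-\tau$ and $\tau$. By data processing,
\[
\KL(F^i_{\theta(\tau)},F^i_{\theta(\tau')})\leq\frac{(\tau-\tau')^2}{\tau'(1-\tau')} .
\]
So the tuple from Step~3 has $\kappa_i(q)\leq\kappa\eps^2$ for a constant $\kappa$, and $\kappa_i(q)=0$ if $d_i(\theta,\theta')=0$.

If $c\in V_1$, Lemma~\ref{lem:batchlb} gives $R_n^*(c)\gtrsim\sqrt n$ and the claim about two batches.

If $c\in V_2$, take $\eps=\eps_0n^{-1/3}$. Treatments with $d_i(\theta,\theta')>0$ have gaps bounded away from zero on the segment, and $\kappa_i(q)\lesssim n^{-2/3}$. The others have $\kappa_i(q)=0$ and $\Delta_i(\theta_i)\gtrsim n^{-1/3}$. Lemma~\ref{lem:lb} gives $R_n^*(c)\gtrsim n^{2/3}$.

If $c\in V_3$, all $\kappa_i(q)$ vanish, and Lemma~\ref{lem:lb} with $\eps=\eps_0$ gives $R_n^*(c)\gtrsim n$. \qed

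\subsection{Proof of Corollary~\ref{cor:sep}}

Suppose \eqref{eq:sep} holds, and take a pair of type 2. The treatments that are optimal somewhere on the segment have the same values $\mathsf U_i(F^i)-c_i$ at both ends. At each end the optimal set consists of the maximizers among them. So IIA holds at every $c$, and Theorem~\ref{thm:generic} gives the upper bound.

Next suppose that, for all $i\neq j$, the difference $\T_i-\T_j$ is a function $\phi_{ij}(F^i,F^j)$. Fix $G=(G^1,\dots,G^K)\in\Theta$ and set
\[
\mathsf U_i(F)=\phi_{il}(F,G^l)+\T_l(G),\qquad l\neq i .
\]
This does not depend on $l$, because for distinct $i,l,m$,
\[
\phi_{il}(F,G^l)-\phi_{im}(F,G^m)=\phi_{ml}(G^m,G^l)=\T_m(G)-\T_l(G).
\]
Given $i\neq j$, choose a third index $l$. Then
\[
\phi_{ij}(F^i,F^j)=\phi_{il}(F^i,G^l)-\phi_{jl}(F^j,G^l)=\mathsf U_i(F^i)-\mathsf U_j(F^j),
\]
which gives \eqref{eq:sep}.

If \eqref{eq:sep} fails, there are therefore $i\neq j$ and two parameters that agree in coordinates $i$ and $j$ but give different values of $\T_i-\T_j$. Let $c_i-c_j$ lie strictly between these values, and let all other costs exceed $\max(c_i,c_j)$ by more than a large constant. This is a nonempty open set of costs. On it only $i$ and $j$ are ever optimal, and IIA fails. A product model is always identified, so Theorem~\ref{thm:generic} completes the proof. \qed

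\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Audibert, J.-Y. and S. Bubeck (2009): ``Minimax policies for adversarial and stochastic bandits,'' \emph{COLT}.
\item Bart\'ok, G., D. P. Foster, D. P\'al, A. Rakhlin and C. Szepesv\'ari (2014): ``Partial monitoring: classification, regret bounds, and algorithms,'' \emph{Mathematics of Operations Research}, 39.
\item Bart\'ok, G., D. P\'al and C. Szepesv\'ari (2011): ``Minimax regret of finite partial-monitoring games in stochastic environments,'' \emph{COLT}.
\item Bart\'ok, G., N. Zolghadr and C. Szepesv\'ari (2012): ``An adaptive algorithm for finite stochastic partial monitoring,'' \emph{ICML}.
\item Cesa-Bianchi, N., R. Colomboni and M. Kasy (2025): ``Adaptive maximization of social welfare,'' \emph{Econometrica}, 93.
\item Chang, J. Q. L. and V. Y. F. Tan (2022): ``A unifying theory of Thompson sampling for continuous risk-averse bandits,'' \emph{AAAI}; arXiv:2108.11345.
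\item Degenne, R. and V. Perchet (2016): ``Anytime optimal algorithms in stochastic multi-armed bandits,'' \emph{ICML}.
\item Foster, D. J., S. M. Kakade, J. Qian and A. Rakhlin (2021): ``The statistical complexity of interactive decision making,'' arXiv:2112.13487.
\item Hoffman, A. J. (1952): ``On approximate solutions of systems of linear inequalities,'' \emph{Journal of Research of the National Bureau of Standards}, 49.
\item Kirschner, J., T. Lattimore and A. Krause (2020): ``Information directed sampling for linear partial monitoring,'' \emph{COLT}.
\item Kock, A. B., D. Preinerstorfer and B. Veliyev (2022): ``Functional sequential treatment allocation,'' \emph{Journal of the American Statistical Association}, 117; arXiv:1812.09408.
\item Lattimore, T. (2022): ``Minimax regret for partial monitoring: infinite outcomes and Rustichini's regret,'' \emph{COLT}.
\item Lattimore, T. and C. Szepesv\'ari (2019): ``Cleaning up the neighborhood: a full classification for adversarial partial monitoring,'' \emph{ALT}.
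\item Lattimore, T. and C. Szepesv\'ari (2020): \emph{Bandit Algorithms}, Cambridge University Press.
\item Massart, P. (1990): ``The tight constant in the Dvoretzky--Kiefer--Wolfowitz inequality,'' \emph{Annals of Probability}, 18.
\item Perchet, V., P. Rigollet, S. Chassang and E. Snowberg (2016): ``Batched bandit problems,'' \emph{Annals of Statistics}, 44.
\item Russo, D. and B. Van Roy (2014): ``Learning to optimize via information-directed sampling,'' \emph{NeurIPS}.
\item Saha, A., T. Koren and Y. Mansour (2021): ``Adversarial dueling bandits,'' \emph{ICML}.
\item Satterthwaite, M. A. and H. Sonnenschein (1981): ``Strategy-proof allocation mechanisms at differentiable points,'' \emph{Review of Economic Studies}, 48.
\item Sturm, J. F. (2000): ``Error bounds for linear matrix inequalities,'' \emph{SIAM Journal on Optimization}, 10.
\item Tran-Thanh, L. and J. Y. Yu (2014): ``Functional bandits,'' arXiv:1405.2432.
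\end{list}}

\end{document}
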